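\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Inverse Optimality\\ of Cardano-Lyapunov Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belhadjoudja, Krsti\'c, Maghenem, and Witrant proved that, when the derivative of a control Lyapunov function (CLF) is a depressed cubic in the input, the Cardano-Lyapunov feedback with gain $m\geq 2$ is the only stabilizing minimizer of an explicit cost. We give a shorter, self-contained proof. The two cube roots in the feedback factor the relevant cubic into the control error times a sum of squares. Stability, optimality, uniqueness, and the optimal value all follow from this factorization and one completed square. Neither Cardano's theorem nor the discriminant criterion is invoked. The argument also covers the companion theorem for a quadratic CLF derivative, and it shows that competing inputs need not be assumed stabilizing. As in the original theorems, the existence of closed-loop solutions is assumed.
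\end{abstract}

\section{Introduction and Main Results}

When a convective parabolic PDE is actuated through a Dirichlet condition, the input can enter the energy balance as a cubic or quadratic polynomial. A stabilizing boundary controller is then obtained by solving a polynomial equation. Belhadjoudja, Krsti\'c, Maghenem, and Witrant designed such controllers in \cite{cardano} and established their inverse optimality in \cite{source}. This note reproves both theorems of \cite{source}, with the same controllers, costs, and gains, using only identities that can be checked by expansion.

\subsection{Problem Statement and Prior Work}\label{setting}

Let $u$ be the state, in finite or infinite dimension, of a system with input $v\in\mathbb{R}$ and an equilibrium at $(u,v)=(0,0)$. Let $V$ be a CLF, so that $V\geq 0$ with equality only at $u=0$. We assume that one of the relations
\begin{align}
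\dot V &= \phi(u)+\beta(u)v+v^3, \label{cubic}\\
\dot V &= \phi(u)+\beta(u)v-v^2 \label{quadratic}
\end{align}
holds, with $\phi$ and $\beta$ continuous and zero at $u=0$. Fix $\alpha\in\mathcal{K}_\infty$ and put $\theta:=|\phi|+\alpha(V)$. The stabilization objective is
\begin{equation}
\dot V\leq-\alpha(V). \label{decay}
\end{equation}
For \eqref{cubic}, the controller of \cite{cardano} is
\begin{align}
\kappa_c(\phi,\beta,V):={}&\sqrt[3]{-\frac q2+\sqrt{\frac{q^2}{4}+\frac{\beta^3}{27}}}\nonumber\\
&+\sqrt[3]{-\frac q2-\sqrt{\frac{q^2}{4}+\frac{\beta^3}{27}}}, \label{kc}
\end{align}
with $q:=\theta+\frac{2\sqrt3}{9}|\beta|^{3/2}$ and real cube roots. For \eqref{quadratic}, the controller is
\begin{equation}
\kappa_q(\phi,\beta,V):=\tfrac12\big(\beta+\sqrt{\beta^2+4\theta}\big), \label{kq}
\end{equation}
whose form goes back to Zekraoui, Espitia, and Perruquetti \cite{zekraoui}.

By a \emph{trajectory} we mean a solution $(u,v)$ on $[0,\infty)$ along which $v$, $\phi$, and $\beta$ are measurable, $V$ is locally absolutely continuous, and \eqref{cubic} or \eqref{quadratic} holds almost everywhere. It is \emph{stabilizing} if $V(u(t))\to0$, which is the case whenever \eqref{decay} holds. We write $V_0$ for the initial value of $V$. As in \cite{source}, statements about a feedback concern initial states from which a closed-loop trajectory exists. Well-posedness is a separate question; see \cite[Remark 2]{cardano}.

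A feedback is called \emph{inverse optimal} if it minimizes a cost, constructed afterwards, that penalizes both the state and the input. Kalman \cite{kalman} studied this property for linear systems, and Moylan and Anderson \cite{moylan} did so for nonlinear control-affine systems. CLF-based designs are developed in \cite{freeman,constructive}. The usual verification shows that the Hamiltonian, the running cost plus a multiple of $\dot V$, is nonnegative and vanishes at the proposed feedback. In the control-affine case, uniqueness comes from strict convexity in the input; see \cite[Theorem 1]{bhan} for a recent instance. Under \eqref{cubic}, convexity can fail (Example \ref{nonconvex}).

The only earlier proof for \eqref{cubic} that we know of is the one in \cite[Section II]{source}. It has three parts. Stability is deduced from Cardano's theorem that \eqref{kc} solves a cubic equation. Optimality is obtained by splitting and recombining improper integrals. Uniqueness is obtained by expanding and bounding a discriminant, and then invoking the criterion for a cubic to have a single real root.

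We use instead the identity
\begin{align}
&x^3+y^3+z^3-3xyz\nonumber\\
&\quad=(x+y+z)\,\frac{(x-y)^2+(x-z)^2+(y-z)^2}{2}. \label{three}
\end{align}
Its use for solving cubics is classical. It underlies, for example, the circulant method of Kalman and White \cite{circulant}. The point here is that its first factor produces the feedback, while its second factor excludes every other minimizer.

\subsection{Main Results}

The following are Theorems 1 and 2 of \cite{source}, with the equality cases written out. The weights $R_c$ and $R_q$ equal $+\infty$ at $u=0$. We use the convention $\infty\cdot0=0$, in agreement with \cite[Remark 2]{source}.

\begin{theorem}\label{thm1}
In the setting of Section \ref{setting}, assume \eqref{cubic} and let $m\geq2$. Define
\begin{align}
\kappa_c^*&:=m\,\kappa_c(\phi,\beta/m^2,V), \label{kcstar}\\
R_c^{-1}&:=m^2\bigg[\theta+\frac{2\sqrt3}{9}\Big|\frac{\beta}{m^2}\Big|^{3/2}\bigg],\\
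L_c&:=m(m-2)R_c^{-1}-2m(\phi-R_c^{-1}),\\
\mathcal{J}_c&:=\int_0^\infty\big(L_c+R_c(\beta+v^2)^2v^2\big)\,dt.
\end{align}
Then $L_c\geq0$, and the feedback $v=\kappa_c^*(u)$ enforces \eqref{decay}. Every stabilizing trajectory satisfies $\mathcal{J}_c\geq2mV_0$, with equality if and only if $v(t)=\kappa_c^*(u(t))$ for almost every $t$. Thus $\kappa_c^*$ is the unique stabilizing minimizer, and the optimal value is $2mV_0$.
\end{theorem}

\begin{theorem}\label{thm2}
In the setting of Section \ref{setting}, assume \eqref{quadratic} and let $m\geq2$. Define
\begin{align}
\kappa_q^*&:=m\,\kappa_q(\phi,\beta/m,V),\qquad R_q^{-1}:=m\theta,\\
L_q&:=m(m-2)R_q^{-1}-2m(\phi-R_q^{-1}),\\
\mathcal{J}_q&:=\int_0^\infty\big(L_q+R_q(\beta-v)^2v^2\big)\,dt.
\end{align}
Then $L_q\geq0$, and each of the feedbacks $\kappa_q^*$ and $\beta-\kappa_q^*$ enforces \eqref{decay}. Every stabilizing trajectory satisfies $\mathcal{J}_q\geq2mV_0$, with equality if and only if $v\in\{\kappa_q^*,\beta-\kappa_q^*\}$ for almost every $t$.
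\end{theorem}

\begin{remark}
The equality case of Theorem \ref{thm2} includes the controller of \cite[Section III]{source}, which switches between the two feedbacks to reduce $|v|$.
\end{remark}

\subsection{Examples}

The proofs do not depend on these examples. The first recalls the motivating application, and the second shows why uniqueness needs an argument.

\begin{example}[Quadratic convection]
As in \cite[Example 1]{source}, let $u_t=\epsilon u_{xx}-(u^2)_x+\mathcal{R}(u)$ on $(0,1)$, with $\epsilon>0$, a continuous reaction term satisfying $\mathcal{R}(0)=0$, and boundary values $u|_{x=0}=v$ and $u|_{x=1}=0$. For $V=\frac34\int_0^1u^2dx$, integration by parts along regular solutions gives \eqref{cubic} with
\[
\phi=\frac32\int_0^1\big(u\mathcal{R}(u)-\epsilon u_x^2\big)dx,\qquad
\beta=-\frac{3\epsilon}{2}\,u_x|_{x=0}.
\]
\end{example}

\begin{example}[A nonconvex Hamiltonian]\label{nonconvex}
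Take $m=2$ and a state at which $\beta=-3$ and $\theta=49/64$. By \eqref{pointwise} below, the Hamiltonian is a positive multiple of $(v^3-3v+65/8)^2$. It has a local minimum at $v=1$ that is not global. Its only zero, $\kappa_c^*=-5/2$, is displayed by the factorization
\[
v^3-3v+\tfrac{65}{8}=\tfrac12\big(v+\tfrac52\big)\Big[\big(v-\tfrac12\big)^2+(v-2)^2+\tfrac94\Big].
\]
\end{example}

\section{Proof of the Main Results}\label{proofs}

\subsection{Proof of Theorem \ref{thm1}}

Set $w:=\beta v+v^3$ and $Q:=mR_c^{-1}=m^3\theta+2|\beta/3|^{3/2}$. Then $Q\geq2\theta$, and the data of the theorem read
\begin{equation}
\dot V=\phi+w,\quad R_c=\frac mQ,\quad L_c=m(Q-2\phi)\geq0. \label{data}
\end{equation}

\subsubsection{Step 1. Factorization and Stability}
Moving the factor $m$ in \eqref{kcstar} under the radicals gives $\kappa_c^*=a+b$, where
\[
a,b:=\sqrt[3]{-Q/2\pm\sqrt{(Q/2)^2+(\beta/3)^3}}.
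\]
We have $Q/2\geq|\beta/3|^{3/2}$, strictly if $u\neq0$. Hence $a$ and $b$ are real, and distinct if $u\neq0$. Adding and multiplying their cubes gives $a^3+b^3=-Q$ and $3ab=-\beta$. Identity \eqref{three} at $(x,y,z)=(v,-a,-b)$ is therefore
\begin{equation}
w+Q=(v-\kappa_c^*)\,\frac{(v+a)^2+(v+b)^2+(a-b)^2}{2}. \label{factor}
\end{equation}
The last factor is positive if $u\neq0$. If $u=0$, then $a=b=0$ and the right-hand side is $v^3$. In both cases, $w+Q=0$ exactly when $v=\kappa_c^*$. In particular, this feedback gives $\dot V=\phi-Q\leq-\alpha(V)$.

\subsubsection{Step 2. Optimality}
The integrand of $\mathcal{J}_c$ is $\ell:=L_c+R_cw^2\geq0$. By \eqref{data},
\begin{equation}
\ell+2m\dot V=mQ+2mw+R_cw^2=R_c(w+Q)^2. \label{pointwise}
\end{equation}
This also holds at $u=0$, where each member is $0$ if $w=0$ and $+\infty$ otherwise. Integrating over $[0,T]$ along a stabilizing trajectory and letting $T\to\infty$, we get
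\begin{equation}
\mathcal{J}_c=2mV_0+\int_0^\infty R_c(w+Q)^2\,dt. \label{excess}
\end{equation}
Since $R_c>0$, the integral is nonnegative, and by Step 1 it is zero exactly when $v=\kappa_c^*(u)$ almost everywhere. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

Set $w:=\beta v-v^2$ and $Q:=mR_q^{-1}=m^2\theta\geq2\theta$. Then \eqref{data} holds with the subscript $q$ in place of $c$.

\subsubsection{Step 1. Factorization and Stability}
The numbers $\kappa_q^*$ and $\beta-\kappa_q^*$ equal $\frac12(\beta\pm\sqrt{\beta^2+4Q})$. Their sum is $\beta$ and their product is $-Q$, so
\begin{equation}
w+Q=(v-\kappa_q^*)(\beta-\kappa_q^*-v). \label{factorq}
\end{equation}
Either feedback thus gives $\dot V=\phi-Q\leq-\alpha(V)$.

\subsubsection{Step 2. Optimality}
The integrand of $\mathcal{J}_q$ is $\ell:=L_q+R_qw^2$. Equations \eqref{pointwise} and \eqref{excess} were derived from \eqref{data} alone, so they hold with the subscript $q$. The equality case is read from \eqref{factorq}. \hfill$\blacksquare$

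\begin{remark}
The completed square, formula \eqref{excess}, and the quadratic factorization already appear in \cite[Equations 49, 50, and 63]{source}. The simplification has two sources. First, \eqref{factor} replaces both the root computation \cite[Equation 44]{source} and the uniqueness argument \cite[Equations 52--55]{source}, together with the two results on cubics on which they rest. Second, we work pointwise, as in the standard Hamiltonian verification. The single line \eqref{pointwise} then replaces the integral rearrangements \cite[Equations 46--48 and 59--60]{source}, and no question of their separate convergence arises.
\end{remark}

\section{Optimality among All Trajectories}

The pointwise identity \eqref{pointwise} also allows two hypotheses to be relaxed.

\begin{proposition}
Theorem \ref{thm1} holds for $m\geq\sqrt[3]{2}$, and Theorem \ref{thm2} holds for $m\geq\sqrt2$. For these gains, every trajectory of finite cost is stabilizing. The lower bound $2mV_0$ and its equality case therefore hold for all trajectories.
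\end{proposition}

\noindent\emph{Proof.}
Section \ref{proofs} uses the size of $m>0$ only through $Q\geq2\theta$, which holds for the stated gains. The same inequality gives
\[
\ell\geq m(Q-2\phi)\geq2m\alpha(V).
\]
Let $R$ stand for $R_c$ or $R_q$, and suppose that $\int_0^\infty\ell\,dt<\infty$. By \eqref{pointwise},
\[
2mV(u(T))=2mV_0+\int_0^T\! R(w+Q)^2dt-\int_0^T\!\ell\,dt.
\]
The first integral is nondecreasing in $T$ and the second converges, so $V(u(T))$ has a limit in $[0,\infty]$. This limit is zero because $\alpha(V)$ is integrable. Trajectories of infinite cost satisfy the lower bound strictly. They cannot follow the optimal feedbacks almost everywhere, since they would then satisfy \eqref{decay} and have cost $2mV_0$. \hfill$\blacksquare$

\section{Conclusion}

The two radicals in the Cardano-Lyapunov formula factor the cubic $w+Q$ into the control error times a sum of squares, and the Hamiltonian is a weighted square of this cubic. These two facts prove the inverse optimality theorem of \cite{source} in full. The quadratic theorem needs only a different factorization. We have not addressed the existence of closed-loop solutions for the boundary-controlled PDEs.

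\end{document}
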